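\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Vote-Left with Exposure: An Equilibrium of The Traitors\\
for Any Number of Traitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{The Traitors}, a majority of Faithful try to vote out a hidden minority
of Traitors, who can coordinate in secret. For players who must survive in
order to win, Knight showed that the Vote-Left protocol deters deviations in
the main phase of the game, and obtained an equilibrium of the whole game when
there is one Traitor. We extend Vote-Left to a Perfect Bayesian Equilibrium for
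any number of players and Traitors. At every history it also withstands every
coalition of Traitors, even one that controls the murders and pools its
winnings. The reason is that Traitors do best to vote together in the final
rounds, so that banishing one of them exposes the rest. With two or more
Traitors the Faithful do strictly better than under Knight's protocol. They
even do better than under uniformly random banishment when there are two
Traitors, when the number of Traitors is fixed at two or more and the game is
large, and at four of the six televised configurations. A second equilibrium
beats uniform banishment in every game with at least two Traitors, although it
relies on the indifference of a Traitor who is about to be banished and does
not withstand coalitions.
\end{abstract}

\section{Introduction}

In a social deduction game a few players know who is on which side, and the
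others must work it out from what happens in public. In Mafia, and in the
television show \emph{The Traitors}, the informed side removes one opponent
each night and the whole table removes one player each day by vote. The
uninformed players, called the Faithful in the show, need a way of voting that
the Traitors cannot turn against them.

The usual benchmark is the banishment of a uniformly random player. Braverman,
Etesami and Mossel \cite{braverman2008} proved that it is optimal in Mafia
without detectives, when players care only about their side and can make
simultaneous announcements. Migda\l{} \cite{migdal2010} computed the resulting
winning probabilities. Knight \cite{knight2026} observed that the tie-break
makes announcements unnecessary. Under his \emph{Vote-Left} protocol each player
votes for their successor in a cycle, and anyone who does otherwise is banished
next. With \(n\) players and \(m\) Traitors left, this threat works in the
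\emph{main game}, \(n>2m+2\). In the \emph{late game}, \(n\le 2m+2\), his
switching profile has the Faithful vote at random and the Traitors vote
together.

Knight proves that a strategy which first leaves this profile in the main game
does not pay \cite[Theorem 1]{knight2026}, and that the profile is a weak
Perfect Bayesian Equilibrium when \(m=1\) \cite[Proposition 8]{knight2026}. He
leaves three questions open: to find an equilibrium of the full game for
\(m\ge2\), to improve the late-game protocol, and to decide whether the Faithful
can get back to the uniform benchmark in equilibrium. The obstacle he
identifies is that late-game votes are informative about roles.

We put this information to use. Reading the voting record is familiar to
players of these games. Wang \cite{wang2024} notes that werewolves who stake the
game on a joint vote reveal themselves, and Yao \cite{yao2026} studies ballots
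as evidence in simulations with scripted players. What we add is that Traitors
who want to survive still vote together when they know that it may expose them
all. Apart from one rare tie, the Faithful play as follows:
\begin{enumerate}[itemsep=1pt,topsep=4pt]
\item in the main game, use Vote-Left and banish anyone who breaks it;
\item on the first day of the late game, vote at random;
\item if a Traitor is banished that day, banish in turn everyone who voted the
same way as that Traitor.
\end{enumerate}

\subsection*{Contributions and outline}

We answer all three questions in Knight's model. First, the protocol above is
part of a Perfect Bayesian Equilibrium for all \(n>2m\), in which no set of
Traitors can raise its expected number of winners at any history
(Theorem~\ref{thm:main}, Section~\ref{sec:equilibrium}). Second, for \(m\ge2\)
it is strictly better for the Faithful than the switching profile, and it beats
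uniform banishment for \(m=2\) and for each fixed \(m\ge2\) once \(n\) is large
(Theorem~\ref{thm:value}, Section~\ref{sec:value}). Its advantage over the
switching profile in the late game holds against arbitrary Traitor play
(Proposition~\ref{prop:guarantee}). Third, if only individual deviations are
considered, there is an equilibrium that beats uniform banishment for all
\(m\ge2\) and \(n>2m\) (Theorem~\ref{thm:gift}). Section~\ref{sec:numbers} gives
values for the televised games.

\section{Model}\label{sec:model}

We work with the game \(\mathrm{TG}(n,m)\) of \cite{knight2026}. The players
\(1,\dots,n\) sit in a cycle, and \(L(i)\) is the first survivor after \(i\). A
uniformly random set of \(m\) players are Traitors. They know all roles and can
share private random draws, while each Faithful player knows only their own
role. Each day all survivors simultaneously vote for another survivor. The
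votes are published, a player with the most votes is banished, with ties broken
uniformly, and that player's role is announced. Each night the Traitors murder
a Faithful player.

The \emph{state} \((n,m)\) records the current numbers of players and Traitors.
The Faithful win when \(m=0\) and the Traitors win when \(n\le2m\). A round
leaves \(n-2m\) unchanged if a Traitor is banished and lowers it by two
otherwise. In particular, the banishment of a Faithful player in the late game
gives the Traitors the win before another vote is held.

\begin{assumption}[Individual payoffs \cite{knight2026}]\label{ass:individual}
A player receives \(1\) if they survive to the end and their side wins, and
\(0\) otherwise.
\end{assumption}

\subsection{Baseline winning probabilities}

Under uniform banishment the Traitors win with probability \(w(n,m)\), where
\(w(n,0)=0\), \(w(n,m)=1\) for \(n\le2m\), and otherwise \cite{migdal2010}
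\begin{equation}\label{eq:uniform}
w(n,m)=\frac{n-m}{n}\,w(n-2,m)+\frac mn\,w(n-2,m-1).
\end{equation}
We say that the Traitors form a \emph{bloc} if they all vote for the same
Faithful player. In the late game, let \(p(n,m)\) be the probability that a
Traitor is banished when they form a bloc and the Faithful vote independently
and uniformly. Then \(p(n,1)=1/n\). The Traitor win probability \(w_s\) of
Knight's switching profile obeys \eqref{eq:uniform} in the main game, with
\(w_s(n,0)=0\), and in the late game
\begin{equation}\label{eq:switch}
1-w_s(n,m)=p(n,m)\bigl(1-w_s(n-2,m-1)\bigr).
\end{equation}

\subsection{Solution concept}

In a \emph{Perfect Bayesian Equilibrium}, every strategy is optimal at every
history given the player's belief about roles. Beliefs pass from one phase to
the next by Bayes' rule whenever the observation has positive probability,
given the player's current belief, their own action and the others' strategies.
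We require this off the path of play as well, so the concept implies the weak
one used in \cite{knight2026}. By backward induction it is enough to check
deviations in a single phase. Any one of the Traitors may be the one who
chooses the victim.

\begin{definition}[Coalition stability]
A profile is \emph{coalition-stable} if there is no history at which a set of
surviving Traitors can increase the sum of its members' winning probabilities
by jointly changing their strategies, even when it is allowed to choose every
victim.
\end{definition}

This adapts Aumann's strong equilibrium \cite{aumann1959} to coalitions of
Traitors with side payments. It rules out, for example, a profitable agreement
to draw lots for a Traitor who will be sacrificed.

\section{Exposure and punishment}\label{sec:equilibrium}

\subsection{Strategy profile}

The Vote-Left rule, the queue of deviators and the late-game votes below come
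from \cite{knight2026}. The response to the late-game votes is new.

\begin{definition}[Vote-Left with Exposure]\label{def:profile}
The profile \(\sigma^e\) keeps a public queue \(Q\), initially empty, from which
players are removed when they are eliminated. There are four kinds of day.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt,topsep=2pt]
\item \textbf{Punishment day} (\(Q\) has first member \(j\)). Player \(j\) votes
for \(L(j)\) and all others vote for \(j\). Nobody joins the queue.
\item \textbf{Vote-Left day} (\(Q\) empty, main game). Each player \(i\) votes
for \(L(i)\). The survivors who voted otherwise form the queue, in increasing
order.
\item \textbf{Open day} (\(Q\) empty, late game, no duel due). The Faithful vote
independently and uniformly. The Traitors form a bloc against a uniformly
random Faithful player. Suppose that the day began with \(m\ge2\) Traitors and
that a Traitor is banished. Let \(z\) be the player that this Traitor voted
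for, and let \(B\) be the set of survivors who also voted for \(z\).
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item If \(|B|<m-1\), the trail is \emph{cold} and the queue stays empty.
\item If \(|B|=m-1\), then \(B\) is \emph{exposed} and forms the queue, in
increasing order.
\item If \(|B|=m\), the vote is \emph{split}. For \(m=2\), a duel between the
members of \(B\) is due. For \(m\ge3\), the queue consists of \(z\).
\end{enumerate}
\item \textbf{Duel} (in state \((4,1)\)). The duellists vote for each other.
The other two players each vote for a uniformly random duellist.
\end{itemize}
At night the victim is a uniformly random Faithful player who is neither queued
nor a duellist. If all the Faithful are queued, it is the last of them. Should
a duellist be murdered, the duel is cancelled and the other forms the queue.
\end{definition}

The banished Traitor has at least as many votes as \(z\), so \(2(|B|+1)\le n\).
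Hence (a)--(c) are exhaustive, and a split requires \(n=2m+2\) and an exact tie
between two players. After a split with \(m\ge3\) the Faithful in effect
concede; we comment on this in Section~\ref{sec:discussion}.

\begin{remark}[Beliefs]\label{rem:beliefs}
The default public belief is that the first \(\min(m,|Q|)\) queued players are
Traitors, and that any further Traitors form a uniformly random subset of the
unqueued survivors. Each Faithful player conditions this on their own role. One
whom it declares to be a Traitor holds any belief that respects Bayes' rule.

After a split the public belief is instead uniform on the subsets of \(B\) that
omit one player. The Faithful update it over the next night and day, and remain
certain that \(z\) is Faithful. The default returns if a duellist or a queued
player is murdered, or if the game is still open after that day and its
banishment was not of a Faithful player.
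\end{remark}

These beliefs obey Bayes' rule. The prescribed votes on punishment and
Vote-Left days do not depend on roles, and a uniformly random murder preserves
uniformity. On an open day all sets of Traitors that form a bloc have the same
likelihood and all other sets have likelihood zero, which gives the beliefs in
(b) and (c). Every other change of belief follows an event to which the player
gave probability zero. Finally, a Faithful player among the first \(m\) in the
queue stays among the first \(m\) when its head is banished or another player is
murdered, so their own updating never conflicts with the default.

\subsection{Deviation payoff analysis}

We begin with an open day. Fix the Traitors' votes. There are
\(N=(n-1)^{n-m}\) equally likely profiles of Faithful votes, and the
\emph{weight} of an event is \(N\) times its probability, including the
tie-break. When a Traitor \(y\) is under discussion, a \emph{stray} is a
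Faithful player who does not vote for \(y\).

\begin{lemma}[The risk to a bloc]\label{lem:bloc}
Suppose that \(m\ge2\) Traitors form a bloc on an open day. The banishment of a
given Traitor \(y\) has weight
\[
\beta=\begin{cases}
m^2+\frac12 & n=2m+1,\\[2pt]
\frac{89}{2} & (n,m)=(6,2),\\[2pt]
2m^2+\frac{7m+1}{2}+\frac14m(m+1)(2m-1)(2m+3) & n=2m+2,\ m\ge3.
\end{cases}
\]
For even \(n\), weight \((m+1)/2\) of this is a split. In all other cases
exactly the remaining Traitors are exposed. Moreover
\(p(n,m)=m\beta/N\le\min(1/m^2,1/n)\).
\end{lemma}

\begin{proof}
The target \(z\) has at least \(m\) votes, so \(y\) needs at least \(m\).

Let \(n=2m+1\). With no strays \(y\) is banished. A single stray must avoid
\(z\), which gives \((2m-1)+m(2m-2)=2m^2-1\) profiles, each a two-way tie.

Let \(n=2m+2\). There are \(1+2m+(m+1)(2m-1)=2m^2+3m\) profiles with at most one
stray and no Faithful vote for \(z\), and each banishes \(y\). There are \(m+1\)
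profiles in which a single stray votes for \(z\). Each is a two-way tie, and a
split if \(y\) loses it. Two strays must both avoid \(z\), which gives
\[
(m+1)\,2m(2m-1)+\binom{m+1}{2}(2m-1)^2=\tfrac12m(m+1)(2m-1)(2m+3)
\]
profiles. These are two-way ties, except that for \(m=2\) the \(15\) profiles in
which the strays agree are three-way ties. Adding the weights gives \(\beta\).

At \((5,2)\), \((6,2)\), \((7,3)\) and \((8,3)\) we obtain \(p=9/64\),
\(89/625\), \(19/864\) and \(492/16807\), which satisfy the bound. For
\(m\ge4\), a union bound gives
\(p\le m\binom{m+2}{2}(2m)^{-m}\le m^3(2m)^{-m}\le m^{-2}\le1/n\).
\end{proof}

A member of a bloc therefore loses with probability at most \(p(n,m)\). Breaking
up the bloc would hide the Traitors from exposure, but would make each of them
easier to banish. The next lemma says that the second effect is the larger one,
for all the Traitors at once.

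\begin{lemma}[Every Traitor prefers a bloc]\label{lem:best}
Suppose that \(m\ge2\) Traitors cast any votes on an open day that do not form a
bloc. Then for every Traitor \(y\):
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item if \(\sigma^e\) is followed afterwards, \(y\) loses with probability
greater than \(p(n,m)\);
\item the event that \(y\) is banished with a cold trail has weight greater than
\(\beta\).
\end{enumerate}
\end{lemma}

The proof is a count of voting profiles, given in Appendix~\ref{app:best}.

Let \(u(n,m)\) be the probability that a given Traitor wins under \(\sigma^e\)
from a Vote-Left day or an open day, with \(u(n,m)=1\) for \(n\le2m\). It does
not depend on the labels of the players: banishments and murders are symmetric,
and the order of a queue of exposed Traitors affects nobody's payoff. Let
\(S(n,m)=m\,u(n,m)\) be the expected number of winning Traitors, with
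\(S(n,0)=0\).

\begin{lemma}[A sacrifice does not pay]\label{lem:mono}
Let \(m\ge1\) and \(n>2m\). Then
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item \(u(n,m-1)\le u(n,m)\) if \(m\ge2\);
\item \(u(n,m)\le u(n-2,m)\);
\item \(S(n-2,m-1)\le S(n,m)\);
\item \(S(n-4,m-1)\le S(n,m)\) if \(n>2m+2\).
\end{enumerate}
\end{lemma}

Part (iv) concerns a Traitor who breaks Vote-Left to banish a Faithful player
and is punished the next day. The proof is in Appendix~\ref{app:mono}.

\begin{lemma}[Punishments and murders]\label{lem:queue}
On a punishment day, or on a night with no duel due, no change in the Traitors'
votes or victim in that phase alone increases the winning probability of any
Traitor.
\end{lemma}

\begin{proof}
Consider a punishment day with head \(j\). If \(j\) is a Traitor, the \(n-m>m\)
Faithful votes banish \(j\). If \(j\) is Faithful and \(n>2m+2\), then \(j\) has
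at least \(m+2\) votes and nobody else has more than \(m+1\). In both cases the
Traitors' votes are irrelevant. If \(j\) is Faithful and \(n\le2m+2\), every
Traitor wins by complying.

Now consider a night, and let \((n,m)\) be the state on the next morning. We may
assume that \(n>2m\). The Traitors need \(\ell=\lceil(n-2m)/2\rceil\) more
banishments of Faithful players. There are more than \(\ell\) Faithful, so the
prescribed victim is not one of the first \(\ell\) Faithful in the queue. The
same holds on later nights with the current value of \(\ell\). Payoffs are thus
determined by the morning queue as follows.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item If it holds at least \(\ell\) Faithful, a Traitor wins exactly when they
are not queued ahead of the \(\ell\)th.
\item If it holds \(a<\ell\) Faithful and \(b\) Traitors, the queued Traitors
lose and any others win with probability \(u(n-2a-2b,m-b)\).
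\end{itemize}
By Lemma~\ref{lem:mono}(ii), deleting a Faithful player from the queue raises
none of these payoffs. The prescribed murder gives the same payoffs as an
intact queue, so it is optimal for every Traitor.
\end{proof}

\subsection{Equilibrium of the whole game}

\begin{theorem}[Equilibrium with any number of Traitors]\label{thm:main}
Let \(m\ge1\) and \(n>2m\). Under Assumption~\ref{ass:individual}, the profile
\(\sigma^e\) with the beliefs of Remark~\ref{rem:beliefs} is a coalition-stable
Perfect Bayesian Equilibrium of \(\mathrm{TG}(n,m)\).
\end{theorem}

\begin{proof}
A coalition of Traitors knows all roles and faces a finite decision problem, so
for coalitions too it suffices to check one phase at a time. A single Traitor
is a coalition of size one. Let \((n,m)\) now denote the current state.

\emph{Case 1 (punishment days, and nights with no duel due).}
Lemma~\ref{lem:queue} covers the Traitors. The head of the queue is banished
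whatever their own vote. If \(n\ge5\), a change in any one vote leaves the head
with at least three votes and everyone else with at most two, so it has no
effect. If \(n\le4\) then \(m=1\), and every Faithful player other than the head
believes that complying wins the game.

\emph{Case 2 (Vote-Left day, Faithful).} Here we follow
\cite[Theorem 1]{knight2026}. A deviator's vote decides the banishment, and the
deviator is banished next unless the game has ended. The deviation is therefore
worth \(0\) if \(m\ge2\) and \(1/(n-1)\) if \(m=1\). In the latter case
\(n\ge5\), and a player who complies wins on this day or the next with
probability
\[
\frac1n+\frac{n-3}{n}\cdot\frac1{n-2}>\frac1{n-1}.
\]

\emph{Case 3 (Vote-Left day, Traitors).} Suppose that \(d\ge1\) members of a
coalition of size \(k\) deviate. After that round the Faithful are still a
majority and the queue holds only Traitors, so all \(d\) are banished. We may
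thus assume that \(d<k\). When the queue is empty again the state is
\[
(n-2d-2,\,m-d),\qquad (n-2d,\,m-d)\qquad\text{or}\qquad(n-2d-2,\,m-d-1),
\]
according to whether the first player banished was Faithful, a deviator or
another Traitor, unless no Traitor is left. By Lemma~\ref{lem:mono}(i) and (ii),
the coalition's total is at most
\[
(k-d)\,u(n-2d-2,m-d)\le\frac km\,S(n-2d-2,m-d)
\le\frac km\,S(n-4,m-1)\le\frac km\,S(n,m).
\]
Here we used \((k-d)/(m-d)\le k/m\), then part (iii) \(d-1\) times, then part
(iv). The right-hand side is the total \(k\,u(n,m)\) from complying.

\emph{Case 4 (open day).} A Faithful player has a uniform belief. The votes of
the others, and the payoffs after each outcome that can occur, are invariant
under relabelling the other players. All of this player's votes are therefore
equally good. The same is true for a lone Traitor. If \(m\ge2\), every bloc
gives each Traitor \(u(n,m)\ge1-p(n,m)\), and by Lemma~\ref{lem:best}(i) any
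other votes give each Traitor strictly less.

\emph{Case 5 (a duel and the night before it).} A Faithful player outside the
duel believes each duellist to be the Traitor with probability \(1/2\), and the
votes do not depend on which it is. Such a player cannot win with probability
above \(1/2\), and complying attains this.

Whatever one duellist does, one of the two duellists is banished. By complying
a duellist survives with probability \(1/2\), and by voting elsewhere with
probability \(1/4\). A duellist of either role expects to win on surviving, so
complying is best. A Traitor in the duel loses by murdering the other duellist,
and is indifferent among the remaining victims. A Traitor outside the duel,
which can happen only after a deviation, wins with certainty by complying.
\end{proof}

\section{Winning probabilities}\label{sec:value}

\subsection{Comparison with the baselines}

Let \(w_e(n,m)\) be the Traitor win probability under \(\sigma^e\). It obeys
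\eqref{eq:uniform} in the main game, with \(w_e(n,0)=0\), and
\(w_e(n,1)=w(n,1)\). In the late game with \(m\ge2\), the Faithful win after
every exposure and after half of the duels. Lemma~\ref{lem:bloc} gives
\begin{equation}\label{eq:late}
1-w_e(n,m)=\begin{cases}
\dfrac{2m^2+1}{4(2m)^m} & n=2m+1,\\[10pt]
\dfrac7{50} & (n,m)=(6,2),\\[10pt]
\dfrac{m^2(2m+3)(2m^2+m+3)}{4(2m+1)^{m+2}} & n=2m+2,\ m\ge3.
\end{cases}
\end{equation}

\begin{theorem}[Value of exposure]\label{thm:value}
Let \(m\ge2\) and \(n>2m\). Put \(\gamma=7/192\) for odd \(n\) and
\(\gamma=17/50\) for even \(n\). Then
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item \(w_e(n,m)<w_s(n,m)\);
\item \(w_e(n,2)=w(n,2)-\gamma/n\);
\item \(w_e(n,m)=w(n,m)-\gamma\binom m2/n+O(n^{-3/2})\) for fixed \(m\) as
\(n\to\infty\).
\end{enumerate}
\end{theorem}

\begin{proof}
In the late game \eqref{eq:switch} gives \(1-w_s(n,m)\le p(n,m)/3\), because the
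last Traitor is caught with probability at most \(1/3\). Since \(\beta\ge m+1\),
an exposure has probability at least \(p(n,m)/2\). This proves (i) in the late
game. In the main game the two recurrences agree, and all \(m\) Traitors reach
the late game with positive probability, so (i) follows.

The function \(\binom m2/n\) satisfies \eqref{eq:uniform}; this is a martingale
found in \cite{braverman2008}. Hence
\[
R(n,m)=w(n,m)-w_e(n,m)-\gamma\binom m2\Big/n
\]
satisfies \eqref{eq:uniform} in the main game, and equals the expectation of
\(R\) at the state where play leaves the main game. Now \(R=0\) for \(m\le1\).
Also \(R(5,2)=R(6,2)=0\), by \eqref{eq:late} and the values \(w(5,2)=13/15\) and
\(w(6,2)=11/12\). This proves (ii). For fixed \(m\), it also shows that \(|R|\)
is at most a constant times the probability that at least three Traitors reach
the late game. Three given Traitors do so with probability at most
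\(\prod_k(1-3/k)=O(n^{-3/2})\), where the product is over \(k=n,n-2,\dots\) with
\(k>2m+2\). This proves (iii).
\end{proof}

There is no conflict with the optimality of uniform banishment in
\cite{braverman2008}, which concerns Traitors who care only about their side.
At \((5,2)\), uniform banishment lets the Traitors' side win with probability
\(13/15\), but a given Traitor with probability only \(11/15\). Under
\(\sigma^e\) both probabilities are \(55/64\), which lies between the two. Each
Traitor is better off, and yet the Faithful win more often.

The improvement on the switching profile in the late game does not depend on
what the Traitors want.

\begin{proposition}[Late-game guarantee]\label{prop:guarantee}
If the Faithful follow \(\sigma^e\) from an open day in state \((n,m)\) with
\(m\ge2\), they win with probability greater than \(1-w_s(n,m)\), whoever the
Traitors are and whatever they do.
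\end{proposition}

\begin{proof}
We use induction on \(m\). With one Traitor the Faithful win with probability
exactly \(1/n=1-w_s(n,1)\). Let \(m\ge2\) and condition on the Traitors' votes.
A bloc is exposed with probability at least \(p(n,m)/2>1-w_s(n,m)\), and the
Faithful majority then banishes all of its members. For any other votes,
Lemma~\ref{lem:best}(ii) shows that an open day in state \((n-2,m-1)\) follows
with probability greater than \(p(n,m)\). Now apply the induction hypothesis and
\eqref{eq:switch}.
\end{proof}

\begin{remark}[Optimality after a random vote]\label{rem:optimal}
Consider any coalition-stable profile in which the Faithful vote independently
and uniformly on some late-game day. A bloc would give the Traitors a total of
at least \(m(1-p)\), so their side must win with probability at least \(1-p\).
For odd \(n\), the profile \(\sigma^e\) attains this bound.
\end{remark}

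\subsection{The parting gift}

Without coalition stability the uniform benchmark can be beaten in every game
with \(m\ge2\). We take the idea and its name from the first UK series, where a
Traitor facing banishment cast his last vote for a fellow Traitor.

\begin{definition}[Parting gift]
The profile \(\sigma^g\) has a public target, who is either \emph{drawn} or
\emph{accused}. Initially player \(1\) is drawn. All other players vote for the
target. A target who is a Traitor, and not the last one, votes for a uniformly
random fellow Traitor. Any other target votes uniformly. When the target is
banished, the player they voted for becomes the target, and is accused if the
banished player was a Traitor and drawn otherwise. The victim at night is a
uniformly random Faithful player other than the target.

There are two exceptions. A drawn target who is murdered is replaced by the
next survivor, also drawn. If an accused target is revealed to be Faithful, by
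banishment or murder, or if someone other than the target is banished, play
switches to \(\sigma^e\) with an empty queue.
\end{definition}

\begin{theorem}[Beating uniform banishment]\label{thm:gift}
Let \(m\ge2\) and \(n>2m\). Under Assumption~\ref{ass:individual}, the profile
\(\sigma^g\) is part of a Perfect Bayesian Equilibrium of \(\mathrm{TG}(n,m)\),
in which the Traitors win with probability
\[
w_g(n,m)=\Bigl(1-\frac mn\Bigr)
\prod_{\substack{k=n-2,\,n-4,\,\dots\\ k>2m}}\Bigl(1-\frac m{k+1}\Bigr)<w(n,m).
\]
\end{theorem}

\begin{proof}
Once one Traitor is banished the rest follow on consecutive days, and \(n-2m\)
does not fall. The Traitors therefore win exactly when every drawn target is
Faithful. After the first day, the target for a day with \(k\) players was drawn
from \(k+1\) players. So \(w_g(n,m)=(1-m/n)\,r(n-2)\), where \(r(k)=1\) for
\(k\le2m\) and \(r(k)=(1-m/(k+1))\,r(k-2)\) otherwise.

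Under uniform banishment from \(k-2\) players, a given Traitor survives with
probability at least \(\prod_{j=2}^{k-2}(1-1/j)\). Hence
\(w(k-2,m-1)>1/(k+1)\) for \(k>2m\). By \eqref{eq:uniform} and induction,
\[
w(k,m)\ge\Bigl(1-\frac mk\Bigr)r(k-2)+\frac m{k(k+1)}\ge r(k).
\]
One more use of \eqref{eq:uniform} gives \(w(n,m)>(1-m/n)\,r(n-2)\).

Before a switch, beliefs follow Bayes' rule where it applies. It makes every
Faithful player other than an accused target certain that the accused is a
Traitor, and where it does not apply we choose beliefs with the same property.
Unless the game is decided in that round, a switch follows an event of
probability zero for every surviving Faithful player, since with five or more
players it takes two deviations to save a target. We may therefore use uniform
beliefs at the switch, and Theorem~\ref{thm:main} applies from then on.

The target is banished whatever their own vote, and so is indifferent. With at
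least five players no other single vote has any effect. With at most four, one
Traitor is left and the target is accused, so the other Faithful expect to win
by complying. If that target is in fact Faithful, the Traitor wins by complying.

Finally consider a night that leads to an undecided state \((k,m')\). If the
target is a Traitor, all Traitors lose whoever is murdered. If the target is
Faithful and drawn, sparing them gives each Traitor \(r(k-2)\), and murdering
them gives \(r(k-2)\) or \(0\). If the target is Faithful and accused, sparing
them gives \(u(k-2,m')\) and murdering them gives \(u(k,m')\), which is no
larger by Lemma~\ref{lem:mono}(ii).
\end{proof}

This profile is not coalition-stable, since a departing Traitor could help the
others at no cost by accusing a Faithful player.

\section{Numerical evaluation}\label{sec:numbers}

Table~\ref{tab:values} compares the four profiles. Its last six rows are the
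televised configurations considered in \cite{knight2026}. At each of them
\(\sigma^e\) gives the Faithful between three and five percentage points more
than the switching profile. At the four with even \(n\) it also beats uniform
banishment, and at the two with \(n=25\) it falls short by less than one point.
Under \(\sigma^g\) the Faithful win each of the six with probability above
\(0.82\).

\begin{table}[htbp]
\centering
\caption{Traitor win probabilities, rounded to three places. The values of
\(w_s\) are from \cite[Table 1]{knight2026}. The others follow from
\eqref{eq:uniform}, \eqref{eq:late} and Theorem~\ref{thm:gift}.}
\label{tab:values}
\smallskip
\begin{tabular}{@{}ccccc@{}}
\toprule
\((n,m)\) & \(w\) (uniform) & \(w_s\) (switching) & \(w_e\) (exposure) &
\(w_g\) (parting gift)\\
\midrule
(7,\,2) & 0.771 & 0.833 & 0.766 & 0.476\\
(8,\,2) & 0.844 & 0.880 & 0.801 & 0.536\\
(15,\,2) & 0.570 & 0.599 & 0.567 & 0.248\\
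\midrule
(20,\,3) & 0.776 & 0.800 & 0.756 & 0.176\\
(22,\,3) & 0.752 & 0.776 & 0.733 & 0.153\\
(24,\,3) & 0.731 & 0.753 & 0.712 & 0.135\\
(25,\,3) & 0.625 & 0.659 & 0.627 & 0.099\\
(22,\,4) & 0.864 & 0.889 & 0.851 & 0.129\\
(25,\,4) & 0.754 & 0.797 & 0.764 & 0.076\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

Two features of \(\sigma^e\) were chosen to keep the analysis exact. The first
is the concession after a split with \(m\ge3\). Banishing the suspects in a
fixed order would serve the Faithful better at that point, but a Traitor's
payoff would then depend on which players had been murdered earlier. By
Lemma~\ref{lem:bloc} the concession occurs with probability at most
\(6/16807\), and its cost is included in \(w_e\). The second is the return to
uniform beliefs after a cold trail. Bayes' rule allows this, but we do not claim
that the beliefs meet the stronger consistency condition of sequential
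equilibrium. For \(m\ge3\) the proof of Lemma~\ref{lem:best} uses only the risk
of banishment on the day itself, so the Traitors prefer a bloc whatever follows
a cold trail.

Both equilibria depend on Assumption~\ref{ass:individual}, and we have not
considered coalitions that include Faithful players. The main question left is
whether a coalition-stable equilibrium can match uniform banishment for every
\((n,m)\). By Remark~\ref{rem:optimal} it could not use a uniformly random vote
at \((7,3)\), where \(p=19/864\) and \(1-w=2/35\).

\section{Conclusion}

Vote-Left extends to an equilibrium of the whole game, for any number of
Traitors, once the Faithful act on the late-game voting record. Traitors who
value their own survival vote as a bloc, and no coalition of them can do better
at any stage. The bloc protects each of its members, but it ties their fates
together, so that one correct banishment almost always wins the game for the
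Faithful. With two or more Traitors this improves on the switching profile in
every configuration, and on uniform banishment in most of the televised ones.

\appendix

\section{Proof of Lemma~\ref{lem:best}}\label{app:best}

Let \(a(y)\) be the weight of the event that \(y\) is banished, and \(c(y)\) the
weight of the event that \(y\) is banished with a cold trail. For \(m\ge3\) we
show that \(a(y)>m\beta\) and \(c(y)>\beta\). For \(m=2\) we also need the risk
of banishment on the following day.

\subsection*{Three or more Traitors}

Since there is no bloc, every player has at most \(m-1\) Traitor votes. Let
\(z\) have the most Traitor votes among the players other than \(y\). Every
player outside \(\{y,z\}\) then has at most \(\lfloor m/2\rfloor\le m-2\). Call
a profile \emph{scattered} if the strays vote for distinct players other than
\(z\). A given set of \(r\) strays has at least \((n-3)(n-4)\cdots(n-2-r)\)
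scattered profiles, and in each of them every player other than \(y\) has at
most \(m-1\) votes. We use two consequences.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item A scattered profile with at least \(m\) Faithful votes for \(y\) banishes
\(y\) and leaves a cold trail.
\item A scattered profile with \(m-1\) Faithful votes for \(y\) banishes \(y\)
with probability at least \(1/3\). Indeed, suppose that three other players had
\(m-1\) votes. Each would have at least \(m-2\) Traitor votes, and \(z\) would
either be a fourth such player or be one of the three and have \(m-1\) Traitor
votes. This needs at least \(3(m-2)+1>m\) Traitor votes.
\end{itemize}

Let \(n=2m+1\). Scattered profiles with at most one stray give
\(c(y)\ge1+(m+1)(2m-2)=2m^2-1>\beta\). Adding those with two strays,
\[
a(y)\ge2m^2-1+\frac13\binom{m+1}{2}(2m-2)(2m-3)
\ge2m^2-1+m(m^2-1)>m\beta.
\]

Let \(n=2m+2\), and put \(P=m(m+1)(2m-1)\). For \(m\ge3\) we have
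\(2m^3+m(7m+1)/2\le3P/2\), so
\begin{equation}\label{eq:betabound}
m\beta\le P\Bigl(\frac{m^2}{2}+\frac{3m}{4}+\frac32\Bigr)<Pm^2.
\end{equation}
Scattered profiles with two strays give
\(c(y)\ge\binom{m+2}{2}(2m-1)(2m-2)\ge Pm>\beta\).

For \(a(y)\), all \(1+2m(m+2)\) profiles with at most one stray banish \(y\).
A given pair of strays has \(4m^2\) profiles. Unless both vote for \(z\), no
player other than \(y\) has more than \(m\) votes, and at most one ties with
\(y\) because \(3m>n\). The pair thus contributes at least
\(\frac12(4m^2-1)+\frac12(2m-1)(2m-2)=\frac12(2m-1)(4m-1)\). Adding the
scattered profiles with three strays,
\[
a(y)\ge1+2m(m+2)+\binom{m+2}{2}\frac{(2m-1)(4m-1)}2
+\binom{m+2}{3}\frac{(2m-1)(2m-2)(2m-3)}3.
\]
For \(m=3\) this is \(31+275+200=506\), while \(m\beta=492\). For \(m\ge4\) the
last two terms are
\[
P\,\frac{(m+2)(4m-1)}{4m}\ge P\Bigl(m+\frac32\Bigr)
\qquad\text{and}\qquad
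P\,\frac{(m+2)(m-1)(2m-3)}9\ge\frac{Pm^2}2,
\]
and their sum exceeds \(m\beta\) by \eqref{eq:betabound}.

\subsection*{Two Traitors}

Let \(x\) be the other Traitor, and relabel the Faithful as \(1,2,\dots\). If
\(x\) is banished with a cold trail, then \(y\) is banished on the next open day
with probability \(1/(n-2)\). It therefore suffices to prove that
\begin{equation}\label{eq:two}
a(y)+\frac{c(x)}{n-2}>2\beta\qquad\text{and}\qquad c(y)>\beta,
\end{equation}
where \(2\beta=9\) for \(n=5\) and \(2\beta=89\) for \(n=6\). Up to relabelling
there are four patterns of votes. The table gives lower bounds, written as sums
over \(0,1,2,\dots\) strays.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}cccllll@{}}
\toprule
& \multicolumn{2}{c}{Vote of} & \multicolumn{2}{c}{\(n=5\)} &
\multicolumn{2}{c}{\(n=6\)}\\
& \(y\) & \(x\) & \(a(y)\) & \(c(y)\) & \(a(y)\) & \(c(y)\)\\
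\midrule
A & \(1\) & \(2\) & \(1+7\) & \(1+6\) & \(1+16+\frac{169}3+\frac73\) &
\(1+13+\frac{85}2+\frac73\)\\
B & \(x\) & \(1\) & \(1+\frac{13}2\) & \(1+5\) &
\(1+16+\frac{105}2+\frac{11}6\) & \(1+12+36\)\\
C & \(1\) & \(y\) & \(1+9\) & \(1+7\) & \(1+16+93\) & \(1+13+63\)\\
D & \(x\) & \(y\) & \(1+9\) & \(1+6\) & \(1+16+93\) & \(1+12+54\)\\
\bottomrule
\end{tabular}
\end{center}

For \(c(y)\) we count only profiles in which no stray votes as \(y\) did. For
\(n=5\) there are nine profiles with one stray. Each has weight \(1\), except
that in A and B it has weight \(1/2\) if the stray joins a Traitor's vote. For
\(n=6\) all sixteen profiles with one stray have weight \(1\).

Now let \(n=6\) with two strays, so that each of the six pairs has sixteen
profiles. In C and D, player \(y\) has three votes and is banished outright,
apart from at most one two-way tie for each pair. In A and B, a profile has
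weight \(0\) if another player has three votes, and otherwise weight
\(1/(1+s)\), where \(s\) other players have two votes. The totals for each pair
are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lcccccc@{}}
\toprule
& \multicolumn{4}{c}{A} & \multicolumn{2}{c}{B}\\
\cmidrule(lr){2-5}\cmidrule(l){6-7}
Type of pair & \(\{1,2\}\) & \(\{1,3\}\) & \(\{2,3\}\) & \(\{3,4\}\) &
\(\{1,2\}\) & \(\{2,3\}\)\\
Number of such pairs & 1 & 2 & 2 & 1 & 3 & 3\\
\midrule
Contribution to \(a(y)\) & \(\frac{65}6\) & \(\frac{28}3\) & \(\frac{28}3\) &
\(\frac{49}6\) & \(\frac{28}3\) & \(\frac{49}6\)\\
Contribution to \(c(y)\) & \(9\) & \(\frac{15}2\) & \(\frac{13}2\) &
\(\frac{11}2\) & \(\frac{13}2\) & \(\frac{11}2\)\\
\bottomrule
\end{tabular}
\end{center}

With three strays in A or B, player \(y\) can be banished only in a six-way
tie. By inclusion and exclusion over self-votes there are \(24-12+2=14\) such
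profiles in A and \(24-18+6-1=11\) in B, each of weight \(1/6\).

Every entry for \(c(y)\) exceeds \(\beta\), and in C and D we already have
\(a(y)>2\beta\). Exchanging \(x\) and \(y\) fixes A and turns B into C. So in A
and B the first expression in \eqref{eq:two} is at least, respectively,
\[
8+\tfrac73>9,\quad \tfrac{15}2+\tfrac83>9\quad(n=5),\qquad
\tfrac{227}3+\tfrac{353}{24}>90,\quad \tfrac{214}3+\tfrac{77}4>90\quad(n=6).
\]
This proves \eqref{eq:two}. \qed

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

In the late game \(u\ge1-p\). In the main game \(S\) satisfies
\eqref{eq:uniform}, or equivalently
\begin{equation}\label{eq:u}
n\,u(n,m)=(n-m)\,u(n-2,m)+(m-1)\,u(n-2,m-1).
\end{equation}
Throughout, a term with coefficient zero is omitted.

\emph{Parts (i) and (ii).} Put \(G(n,m)=u(n,m)-u(n,m-1)\). If \((n,m)\) is in
the late game, then \(u(n,m)\ge1-1/n\) by Lemma~\ref{lem:bloc}, and
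\(u(n,m-1)\le1-1/n\) because \((n,m-1)\) is in the main game. If \((n,m)\) is in
the main game, \eqref{eq:u} gives
\[
n\,G(n,m)=(n-m)\,G(n-2,m)+(m-2)\,G(n-2,m-1).
\]
So \(G\ge0\) by induction on \(n\), which is (i). Part (ii) is trivial in the
late game, and follows from \eqref{eq:u} and (i) in the main game.

\emph{Part (iii).} Put \(D(n,m)=S(n,m)-S(n,m-1)\), which is non-negative by (i).
In the main game \(S(n,m)-S(n-2,m-1)=(1-m/n)\,D(n-2,m)\ge0\). In the late game
\(S(n,m)\ge m-mp\ge m-1\ge S(n-2,m-1)\).

\emph{Part (iv).} We first estimate \(S\) near the late game. Fix
\(e\in\{1,2\}\) with the parity of \(n\), and put
\[
\varepsilon_m=m-S(2m+e,m),\qquad b_m=m-S(2m+e+2,m).
\]
By Lemma~\ref{lem:bloc} and \(p(n,1)\le1/3\), we have
\(0\le\varepsilon_m\le mp\le3/(m+3)\). Also \(b_0=0\) and
\[
(2m+e+2)\,b_m=m(1+b_{m-1})+(m+e+2)\,\varepsilon_m.
\]
Induction gives
\begin{equation}\label{eq:b}
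\frac m{m+5}\le b_m\le1.
\end{equation}
For the upper bound we use \((m+e+2)\varepsilon_m\le e+2\), and for the lower
bound \((2m+3)(m+5)\ge(2m+4)(m+4)\). Since
\(D(2m+e,m)=1+b_{m-1}-\varepsilon_m\), it follows that
\begin{equation}\label{eq:Dlate}
\frac{2(m-1)}{m+3}\le2-\frac5{m+4}-\frac3{m+3}\le D(2m+e,m)\le2.
\end{equation}
In the main game,
\begin{equation}\label{eq:D}
n\,D(n,m)=(n-m)\,D(n-2,m)+(m-1)\,D(n-2,m-1),
\end{equation}
so \(D(n,m)\le2\) whenever \(n>2m\).

Next we claim that, for \(m\ge2\) and \(n>2m\),
\begin{equation}\label{eq:ratio}
(n-m+2)\,D(n,m)\ge(m-1)\,D(n,m-1).
\end{equation}
In the late game this follows from \eqref{eq:Dlate}, since \(n-m+2\ge m+3\) and
\(D(n,m-1)\le2\). In the main game we use induction on \(n\). Combining
\eqref{eq:D} with the claim at \((n-2,m)\), and at \((n-2,m-1)\) if \(m\ge3\),
gives
\[
n\,D(n,m)\ge2(m-1)\,D(n-2,m-1),\qquad
n\,D(n,m-1)\le2(n-m+1)\,D(n-2,m-1).
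\]
These two inequalities imply \eqref{eq:ratio}.

We can now prove (iv), which is trivial for \(m=1\). If \(n\le2m+4\), then
\(S(n,m)\ge m-1\ge S(n-4,m-1)\) by \eqref{eq:b}. If \(n>2m+4\), the next two
days are both Vote-Left days. Conditioning on the number of Traitors banished
on them gives
\[
S(n,m)-S(n-4,m-1)
=\frac{(n-m)(n-m-2)\,D(n-4,m)-m(m-1)\,D(n-4,m-1)}{n(n-2)}.
\]
This is non-negative by \eqref{eq:ratio} at \((n-4,m)\), because \(n-m>m\).
\qed

\end{document}
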